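# RASA: The Exact Limits of Robustness in Approximating Softly Aggregated MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the smallest performance loss that an efficient planner can guarantee when the optimal value function is within $\epsilon$ of a soft state aggregation. For hard aggregation, robustness is known to remove one factor of $1/(1-\gamma)$ from the classical bound $4\gamma\epsilon/(1-\gamma)^2$. We show that for general averagers no efficient planner improves the classical bound, even in its constant. Once the softness of the aggregation reaches $1-\gamma$, the optimal loss is an explicit linear function of it, and a new robust algorithm attains this loss. An oracle for approximate linear programming improves the guarantee for general averagers by exactly a factor of two. The lower bounds are unconditional for queries and extend to running time under a standard complexity assumption. The quadratic dependence on the horizon persists with two actions, up to logarithms, and in factored MDPs whose approximate linear program is tractable.

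## 1 Introduction

*Averagers* approximate the value of each state by a convex combination of the values of a few representative states. They include state aggregation, interpolation on grids, and planning with core states (Gordon, 1995; Tsitsiklis and Van Roy, 1996; Shariff and Szepesvári, 2020). Their appeal is that only the *optimal* value function has to be represented well. When it is represented with uniform error $\epsilon$, fitted value iteration computes a policy $\tilde\pi$ whose return satisfies

$$\rho(\pi^\star)-\rho(\tilde\pi)\le 4\gamma\epsilon/(1-\gamma)^2. \tag{1.1}$$

Examples show that (1.1) is tight for that algorithm, but they say nothing about other algorithms. Indeed, for *hard* aggregation, the robust method RAAM of Petrik and Subramanian (2014) guarantees

$$\rho(\pi^\star)-\rho(\tilde\pi)\le 2\epsilon/(1-\gamma) \tag{1.2}$$

at polynomial cost, with $\pi^\star$ the best aggregated policy. A bound of the same order holds for arbitrary linear features through DRADP, which requires solving an NP-hard problem (Petrik, 2012). These results suggest that the second factor of $1/(1-\gamma)$ is a defect of the classical methods, and that a better efficient algorithm could remove it for all averagers.

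We show that no such algorithm exists, and we identify how much of the factor can be removed. Call an averager *$\sigma$-soft* if every state puts weight at least $1-\sigma$ on one representative. For $\sigma=0$ and for every $\sigma\ge1-\gamma$, the best loss that an efficient planner can guarantee is

$$\frac{2\gamma\epsilon}{1-\gamma}\left(1+\sigma\,\frac{1+\gamma}{1-\gamma}\right). \tag{1.3}$$

At $\sigma=0$ this is (1.2) up to the factor $\gamma$. At $\sigma=1$ it is exactly (1.1). A loss linear in the horizon is therefore available if and only if $\sigma=O(1-\gamma)$.

Section 3 describes RASA (robust approximation for soft aggregation), which attains (1.3). Our main contribution is the matching lower bound in Section 4. It applies to every planner, including those that randomize, learn while acting, or ignore the features. We also obtain the exact optimal loss for planners that can solve the approximate linear program (ALP). To our knowledge, these are the first algorithm-independent lower bounds for averagers or for ALP that are quadratic in the horizon.

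The exact constants come from MDPs with large, structured action sets. Section 5 treats MDPs with two or three actions. Appendix B discusses earlier work and the ideas that we borrow from it.

## 2 Preliminaries

We consider a finite MDP with states $\mathcal S$, actions $\mathcal A_s$, rewards $r(s,a)\in[-1,1]$, initial state $s_0$, and discount factor $\gamma\in(0,1)$. We write $H=1/(1-\gamma)$. The Bellman optimality operator is $L$, and $v^\star$ and $Q^\star$ are the optimal values. A *cost* is a negated reward.

An averager is a feature map $\phi:\mathcal S\to\triangle^d$ together with *anchor* states $\bar s_j$ that satisfy $\phi(\bar s_j)=e_j$. It is $\sigma$-soft if $\max_j\phi_j(s)\ge1-\sigma$ for every $s$. Hard aggregation is $0$-soft, and every averager is $1$-soft. Let $\psi(s,a)$ be the expected feature vector of the next state. For $\theta\in\mathbb R^d$, define

$$v_\theta(s)=\phi(s)^{\mathsf T}\theta,\qquad Q_\theta(s,a)=r(s,a)+\gamma\,\psi(s,a)^{\mathsf T}\theta .$$

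An *instance* consists of an MDP, an averager, and a number $\epsilon\in(0,H]$ such that $\|v^\star-v_{\theta^\star}\|_\infty\le\epsilon$ for some unknown $\theta^\star$. Evaluating at the anchors gives $\|\theta^\star\|_\infty\le2H$.

A planner knows $\gamma,\sigma,\epsilon$, and the anchors. It accesses the MDP through the following queries, at any state:

- SIM$(s,a)$ returns $r(s,a)$, $\phi(s)$, $\psi(s,a)$, and a sampled next state.
- GREEDY$(s,\theta)$ returns an action that maximizes $Q_\theta(s,\cdot)$.
- SEP$(\theta)$ returns a pair $(s,a)$ that maximizes $Q_\theta(s,a)-v_\theta(s)$.

Ties are broken by a fixed rule that is part of the instance. *VI access* comprises the first two queries, which are those used by fitted value iteration. *LP access* adds the third, which is an exact separation oracle for the ALP constraints $v_\theta\ge Lv_\theta$.

A planner has *budget* $T\ge1$ if it makes at most $T$ queries before each action. It may randomize and remember everything it has seen. Its *loss* is $v^\star(s_0)$ minus its expected discounted return. Unlike in (1.2), actions may depend on the unaggregated state, and the comparison is with the unrestricted optimum.

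The optimal ratios of loss to $\epsilon$ will be

$$\kappa_{\rm VI}(\sigma)=2\gamma H\bigl(1+(1+\gamma)\sigma H\bigr),\qquad \kappa_{\rm LP}(\sigma)=2\gamma H\bigl(1+\min\{\sigma,\gamma\}H\bigr). \tag{2.1}$$

In particular, $\kappa_{\rm VI}(1)=4\gamma H^2$ and $\kappa_{\rm LP}(1)=2\gamma H^2$. We write $\kappa(\sigma)$ in statements that apply to both kinds of access.

## 3 RASA: Robust Approximation for Soft Aggregation

This section proves the upper bounds.

**Theorem 3.1.** *For either kind of access, every $\sigma\in[0,1]$, and every $\xi\in(0,1)$, there is a planner with loss at most $\kappa(\sigma)\epsilon+\xi$ on all $\sigma$-soft instances. It uses $\mathrm{poly}(d,H,1/\xi)$ queries and arithmetic operations per action.*

RASA starts from a coarse estimate $\bar\theta$ and a number $W>0$ such that

$$\theta^\star\le\bar\theta\le\theta^\star+W\mathbf 1. \tag{3.1}$$

It then treats the remaining error as if the aggregation were hard. Whenever one state fails to support its approximate value, the algorithm lowers the aggregate state to which it mostly belongs. For $\sigma=0$, this is an incremental form of the worst case over members that RAAM uses with full robustness.

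---

**Algorithm 1:** RASA

**Input:** $\bar\theta$ and $W$ satisfying (3.1), step size $\zeta\in(0,1]$

1. Set $\theta\leftarrow\bar\theta$, $\tau\leftarrow(1+\gamma)\epsilon+\sigma W+\zeta$, and $M\leftarrow\lceil dW^2/\zeta^2\rceil$. Let $t_0\ge1$ be the least integer with $W\gamma^{t_0}\le\zeta$.
2. Repeat for $M$ episodes:
   - Simulate the greedy policy of $\theta$ for $t_0$ steps from $s_0$.
   - If some visited state has $v_\theta(s)-(Lv_\theta)(s)>\tau$, take the first such $s$, choose $j\in\arg\max_i\phi_i(s)$, and set $\theta_j\leftarrow\theta_j-\zeta$.
3. Return the policy used in a uniformly random episode.

---

**Lemma 3.2.** *The loss of Algorithm 1 is at most $\gamma H(2\epsilon+\sigma W)+3H\zeta$.*

*Proof.* We first show that $y=\theta-\theta^\star$ stays in $[0,W]^d$. While it does, monotonicity gives $Lv_\theta\ge Lv_{\theta^\star}\ge v^\star-\gamma\epsilon$. With $j$ the dominant feature of $s$, the residual $R=v_\theta-Lv_\theta$ therefore satisfies

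$$R(s)\le(1+\gamma)\epsilon+\phi(s)^{\mathsf T}y\le(1+\gamma)\epsilon+\min\{W,\;y_j+\sigma W\}.$$

Hence $R(s)>\tau$ implies $y_j>\zeta$, and each update preserves the invariant. It follows that there are at most $dW/\zeta$ updates and that $R\le\tau+W$ everywhere.

Let $\pi$ be the greedy policy of an episode, and let $p$ be the probability, given $\theta$, that the episode causes an update. Telescoping along a trajectory $S_t$ of $\pi$ gives

$$\rho(\pi)=(Lv_\theta)(s_0)-\mathbb E\sum_{t\ge1}\gamma^tR(S_t)\ \ge\ v^\star(s_0)-\gamma\epsilon-\gamma H\tau-HW(p+\gamma^{t_0}).$$

For a uniformly random episode, $\mathbb Ep\le dW/(\zeta M)\le\zeta/W$. The lemma follows from the identity $1+(1+\gamma)H=2H$. $\square$

### 3.1 Computing the Initial Estimate

With VI access, the estimate comes from fitted value iteration. With LP access, we use the following lemma, which is proved in Appendix A.1.

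**Lemma 3.3.** *Given a state $s$ and LP access, $\mathrm{poly}(d,H,1/\zeta)$ queries and operations suffice to compute a number $U(s)$ and an action distribution $\mu_s$ such that*

$$v^\star(s)\le U(s)\le\mathbb E_{a\sim\mu_s}Q^\star(s,a)+2\gamma\epsilon H+2\zeta .$$

*Proof of Theorem 3.1.* Let $\zeta=\xi/(5H)$.

For VI access, the map $F(\theta)_j=(Lv_\theta)(\bar s_j)$ is a $\gamma$-contraction in the maximum norm, and $\|F\theta^\star-\theta^\star\|_\infty\le(1+\gamma)\epsilon$. Thus

$$\|F^t(0)-\theta^\star\|_\infty\le(1+\gamma)\epsilon H+\zeta$$

once $2H\gamma^t\le\zeta$. Adding the right-hand side to every coordinate of $F^t(0)$ gives (3.1) with $W=2(1+\gamma)\epsilon H+2\zeta$. Lemma 3.2 then gives the bound.

For LP access and $\sigma\le\gamma$, the vector $\bar\theta_j=U(\bar s_j)+\epsilon$ satisfies (3.1) with $W=2\epsilon+2\gamma\epsilon H+2\zeta=2\epsilon H+2\zeta$. Lemma 3.2 applies again.

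For LP access and $\sigma>\gamma$, draw the action from $\mu_s$ in every state. The loss is $\sum_t\gamma^t\,\mathbb E[v^\star(S_t)-Q^\star(S_t,A_t)]\le2\gamma\epsilon H^2+2H\zeta$. $\square$

## 4 Performance Loss Lower Bounds

Our main result is that Theorem 3.1 cannot be improved.

**Theorem 4.1.** *Fix $\gamma\in(0,1)$, $\eta\in(0,1/3)$, either kind of access, and $\sigma\in\{0\}\cup[1-\gamma,1]$. For every $T$ there is a family of deterministic $\sigma$-soft instances with*

$$d=O\bigl((H/\eta)^4\log^2(HT/\eta)\bigr),\qquad\epsilon=(1+\eta)/(4H),$$

*such that every planner with budget $T$ has loss at least $(1-3\eta)\,\kappa(\sigma)\,\epsilon$ on some member. The members differ only in their rewards.*

Since $d$ is polylogarithmic in $T$, the theorem covers every budget that is polynomial in $d$, $H$, and $1/\epsilon$. For $0<\sigma<1-\gamma$, the instances for $\sigma=0$ still apply and $\kappa(\sigma)<3\kappa(0)$. In that range we determine the optimal loss only within a factor of three.

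The tightness examples for (1.1) in Tsitsiklis and Van Roy (1996) and Van Roy (2006) mislead one particular update rule. Here we must mislead every rule, so the states that reveal the error must be hard to find. Our planner faces a repeated search for a secret word and pays about $\sigma\epsilon H$ for each failure. Representing that cost requires coefficients $\theta^\star_j$ that vary by about $\epsilon H$ with the secret. The anchors would normally reveal these coefficients. To prevent this, each anchor starts another repeated search, with failure cost $O(\epsilon)$, that is solvable exactly when its coefficient is high. All the searches share one secret and one set of features.

**Words.** Let $\beta=1/\lceil8H/\eta\rceil$. Take positive integers $k,m$ and a prime $q\in[2k/\beta^2,\,4k/\beta^2]$. A *word* is a function $a:I\to\mathbb F_q$, where $I=\mathbb F_q^m$. Let $\delta$ be the relative Hamming distance between words. The secret $z$ is a polynomial of total degree at most $k$. A word $a$ is *close* if $\delta(a,z)<1-\beta$. Define

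$$D(a)=\begin{cases}\delta(a,z)&\text{if }a\text{ is close},\\ 1&\text{otherwise.}\end{cases}$$

Then $0\le D(a)-\delta(a,z)\le\beta$.

The features are indexed by $j=0$ and by pairs $j=(i,b)\in I\times\mathbb F_q$, so $d=q^{m+1}+1$. Let $\mathcal W_0$ contain all words. Let $\mathcal W_{(i,b)}$ contain the words with $a(i)=b$ whose restriction to each line through $i$ is a polynomial of degree at most $k$. Call $j$ *live* if $j=0$, or if $j=(i,b)$ and $z(i)=b$. Otherwise call it *dead*. Then

$$z\in\mathcal W_j\ \text{ for live }j,\qquad D\equiv1\text{ on }\mathcal W_j\ \text{ for dead }j. \tag{4.1}$$

For the second claim, a word in $\mathcal W_{(i,b)}$ differs from $z$ at $i$. On each line through $i$, it therefore agrees with $z$ on at most $k$ of the other $q-1$ points. These lines partition $I\setminus\{i\}$, and $k/(q-1)\le\beta$.

**States and transitions.** The MDP has one block for each $j$. Block $j$ contains the anchor $\bar s_j$ and a *regular* state $(j,a)$ for each $a\in\mathcal W_j$. With LP access, it also contains a *decoy* copy of each regular state. The action set throughout the block is $\mathcal W_j$, and action $a'$ always leads to the regular state $(j,a')$. The initial state is $\bar s_0$.

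A regular state $(j,a)$ and its decoy both have features

$$(1-\sigma_j)\,e_j+\frac{\sigma_j}{|I|}\sum_{i\in I}e_{(i,a(i))}.$$

The cost of action $a'$ is:

- $g_j$ at the anchor;
- $G_jD(a)$ at the regular state $(j,a)$ if $a'=z$, and $G_j$ there otherwise;
- $G_j\,\delta(a,a')$ at the decoy of $(j,a)$.

For $j\ne0$, set $\sigma_j=1-\gamma$. The remaining parameters are as follows, with $G_0=2+\sigma_0W$.

| Access | $G_j$, $j\ne0$ | $g_j$, $j\ne0$ | $W$ | $\sigma_0$ | $g_0$ |
|---|---|---|---|---|---|
| VI | $4$ | $2$ | $4H-2$ | $\sigma$ | $1$ |
| LP | $2$ | $0$ | $2H$ | $\min\{\sigma,\gamma\}$ | $\frac{1+\sigma_0}{1-\sigma_0}$ |

When $\sigma=0$, we replace each block $j\ne0$ by an absorbing anchor with zero reward. The averager is then $\sigma$-soft in every case. Since $4H-2=2(1+\gamma)H$, we have

$$\gamma HG_0=\kappa(\sigma). \tag{4.2}$$

All costs lie in $[0,4H]$. We work with these costs and divide them by $4H$ at the end, which does not change the ratio of loss to approximation error.

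**Lemma 4.2.** *For every secret $z$, there is a $\theta$ with $\|v^\star-v_\theta\|_\infty\le1+\eta$.*

*Proof.* We first compute $v^\star$ using (4.1).

In a live block, the state $(j,z)$ has a free self-loop, and all values are nonpositive. Action $z$ is a cheapest action at the anchor and at each regular state. Hence

$$v^\star(\bar s_j)=-g_j,\qquad v^\star(j,a)=-G_jD(a).$$

The decoy of $(j,a)$ has value $-G_j\min_{a'}[\delta(a,a')+\gamma D(a')]$. The minimum is at least $\gamma\delta(a,z)$ by the triangle inequality, and it is at most $\gamma D(a)$ by taking $a'=a$. The decoy value is thus within $G_j\beta$ of $-\gamma G_jD(a)$.

In a dead block, every action at a regular state costs $G_j$. The values of the anchor, the regular states, and the decoys are $-g_j-\gamma HG_j$, $-HG_j$, and $-\gamma HG_j$, respectively.

Now let $\theta_+=-1$ for VI access and $\theta_+=1$ for LP access. For $j\ne0$, set $\theta_j=\theta_+$ if $j$ is live and $\theta_j=\theta_+-W$ if it is dead. Set $\theta_0=-g_0$. Then

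$$\frac1{|I|}\sum_i\theta_{(i,a(i))}=\theta_+-W\delta(a,z),\qquad(1-\sigma_0)\theta_0+\sigma_0\theta_+=-1.$$

Replace $\delta(a,z)$ by $D=D(a)$ in $v_\theta$, and replace the value of each decoy in a live block by $-\gamma G_jD$. This changes $v^\star-v_\theta$ by at most $(W+G_j)\beta\le8H\beta\le\eta$. After the replacement, the errors $v^\star-v_\theta$ are as follows.

| Block | $v_\theta$ off the anchor | Anchor error | Regular error | Decoy error (LP only) |
|---|---|---|---|---|
| $0$ | $-1-\sigma_0WD$ | $0$ | $1-2D$ | $1-2D+G_0D/H$ |
| other live, VI | $-1-2(1+\gamma)D$ | $-1$ | $1-2D/H$ | |
| dead, VI | $1-4H$ | $1$ | $-1$ | |
| other live, LP | $1-2D$ | $-1$ | $-1$ | $-1+2D/H$ |
| dead, LP | $1-2H$ | $1$ | $-1$ | $1$ |

Every error lies in $[-1,1]$, because $D\in[0,1]$ and, with LP access, $G_0\le2+2\gamma H=2H$. When $\sigma=0$, only the first row is needed, and we set $\theta_j=0$ for $j\ne0$. $\square$

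**Lemma 4.3.** *Let $t_0=\lceil H\ln(1/\eta)\rceil$. If the probability that the first $t_0$ actions include a close word is at most $\eta$, then the loss exceeds $(1-3\eta)\,\kappa(\sigma)\,(1+\eta)$.*

*Proof.* Every policy pays $g_0$ at time zero, and the optimal policy pays nothing afterwards. If none of the first $t_0$ actions is close, the planner pays $G_0$ at each of the times $1,\dots,t_0$. By (4.2), its loss is at least

$$(1-\eta)\,\gamma HG_0\,(1-\gamma^{t_0})\ge(1-\eta)^2\kappa(\sigma)>(1-3\eta)(1+\eta)\kappa(\sigma).\qquad\square$$

*Proof of Theorem 4.1.* Take $m=1$ and $k=\lceil\log_2(2t_0(T+1)/(\beta\eta))\rceil$. Then $d=q^2+1$ has the stated size. Draw $z$ uniformly from the $q^{k+1}$ possible secrets.

A fixed word is close for fewer than $2/\beta$ secrets. Otherwise, take $2/\beta$ of them. Their agreement sets with the word each have density greater than $\beta$, and their pairwise intersections have density at most $k/q\le\beta^2/2$. By inclusion-exclusion, their union has density greater than $2-(2/\beta^2)(\beta^2/2)=1$, which is impossible.

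Define the *null* MDP by charging $G_j$ for every action at every regular state. It does not depend on $z$. Under a common tie-breaking rule, SIM and GREEDY give the same answers in the null and true MDPs, except at regular states whose word is close.

SEP can also give the same answers in both. A decoy has the same features and transitions as its regular state, and each action costs at most as much there. The maximum in SEP is therefore always attained at a decoy or an anchor. We break ties in favor of these states, whose costs do not depend on $z$.

Fix the planner's random bits and run it on the null MDP for $t_0$ actions. The states it queries and the actions it plays name at most $t_0(T+1)$ words, all independent of $z$. The probability that any of them is close is at most

$$t_0(T+1)\,(2/\beta)\,2^{-k}\le\eta .$$

If none is close, the planner makes the same queries and plays the same actions in the true MDP. Averaging over the random bits shows that some $z$ satisfies the hypothesis of Lemma 4.3. Lemma 4.2 and division of all costs by $4H$ complete the proof. $\square$

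### 4.1 Planning with a Known Model

The same thresholds hold when the planner receives the source code of the MDP.

**Theorem 4.4.** *Fix rational $\gamma,\eta,\sigma$ and a kind of access as in Theorem 4.1. Consider instances given by polynomial-time programs that answer the corresponding queries. Unless $\mathrm{NP}\subseteq\mathrm{RTIME}(N^{O(\log\log N)})$, no randomized planner that spends polynomial time per action has loss at most $(1-3\eta)\kappa(\sigma)\epsilon$ on all such $\sigma$-soft instances.*

Here the input size is $d$ plus the length of the programs. The proof, in Appendix A.2, lets $z$ encode the solution of a satisfiability problem. Taking $m>1$ makes the lines short enough that GREEDY and SEP can be answered by enumeration.

## 5 Small Action Sets

With few actions, a planner can shorten the effective horizon by looking ahead. For deterministic MDPs, this is all that a larger budget can achieve.

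**Theorem 5.1.** *Let $\sigma\in[0,1]$, let $k$ be an integer with $2\le k\le H/2$, and put $h=H/k$. Consider deterministic $\sigma$-soft instances with two actions and VI access.*

1. *For every $\xi\in(0,1)$, some planner with budget $2^k\,\mathrm{poly}(d,H,1/\xi)$ has loss at most $16\,\epsilon h(1+\sigma h)+\xi$.*
2. *Every planner with budget $T\le2^k/(4H)$ has loss at least $\epsilon h(1+\sigma h)/32$ on some instance with $d=O(kH^2)$ and $\epsilon=1/h$.*

The proof is in Appendix A.3. For budgets between a fixed polynomial and $2^{H/4}$, the optimal loss is thus $\Theta(\epsilon H/\log T)$ for hard aggregation and $\Theta(\epsilon H^2/\log^2T)$ for general averagers. In particular, the $O(\epsilon H^2)$ guarantee of Shariff and Szepesvári (2020) for core states is optimal up to logarithms.

Our last result concerns factored MDPs given by explicit tables. A *local* MDP has states $(y,c)$, where $y\in\{0,1\}^n$ and $c$ belongs to a list of modes. Each mode designates at most three bits. As a function of these bits, a table lists at most three actions, each with its reward, next mode, and new values for the designated bits. The other bits do not change. The features are an average of $n$ hard aggregations,

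$$\phi(y,c)=\frac1n\sum_{i=1}^ne_{J(c,i,y_i)},$$

where $J$ is a given table. Let $N$ be the total number of bits and modes.

Once the mode, its designated bits, and the action are fixed, $Q_\theta-v_\theta$ is additive in the other bits. SEP therefore takes polynomial time, and Theorem 3.1 gives loss $2\gamma\epsilon H^2+\xi$. The exponent two cannot be reduced.

**Theorem 5.2.** *Unless $\mathrm{NP}=\mathrm{RP}$, there is no constant $C\ge1$ for which a randomized planner achieves loss at most $N^C\epsilon H^{2-1/C}$ on all local instances, in time per action polynomial in the input length, $H$, and $1/\epsilon$.*

The proof is in Appendix A.4. DRADP guarantees loss at most $2H\min_\theta\|v_\theta-Lv_\theta\|_\infty\le4\epsilon H$ (Petrik, 2012). Theorem 5.2 shows that this guarantee is intractable by any method, even when ALP is tractable and anchors are given.

## 6 Conclusion

The gain that robustness brings to hard aggregation extends to averagers of softness $O(1-\gamma)$ and no further. For general averagers, fitted value iteration already has the best worst-case guarantee among efficient planners with the same access, and ALP halves it.

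Three limitations remain. We do not know the exact constant for $0<\sigma<1-\gamma$ or for two actions. Our upper bounds assume a known bound $\epsilon$ and exact expected next-state features. Finally, the lower bounds are worst-case over averagers of a given softness, so a particular architecture may admit a smaller loss.

## A Technical Proofs

### A.1 Proof of Lemma 3.3

Let $\theta^\dagger=\theta^\star+((1+\gamma)\epsilon H+\zeta)\mathbf 1$. Since $Q_{\theta^\star}-v_{\theta^\star}\le(1+\gamma)\epsilon$ at every state-action pair,

$$Q_{\theta^\dagger}-v_{\theta^\dagger}\le-\zeta/H,\qquad Q_{\theta^\dagger}\le Q^\star+2\gamma\epsilon H+\zeta. \tag{A.1}$$

Also $\|\theta^\dagger\|_2\le B:=5H^2\sqrt d$.

Start from $\theta^1=0$ and iterate $\theta^{t+1}=\theta^t-\alpha u_t$, where $u_t$ is chosen as follows.

- If SEP$(\theta^t)$ returns $(s',a')$ with $Q_{\theta^t}(s',a')>v_{\theta^t}(s')$, set $u_t=\gamma\psi(s',a')-\phi(s')$. By (A.1), $u_t^{\mathsf T}(\theta^t-\theta^\dagger)>\zeta/H$.
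- Otherwise, call the round *feasible*. Let $a_t=\text{GREEDY}(s,\theta^t)$ and $u_t=\gamma\psi(s,a_t)$. Then $u_t^{\mathsf T}(\theta^t-\theta^\dagger)=Q_{\theta^t}(s,a_t)-Q_{\theta^\dagger}(s,a_t)$.

In both cases $\|u_t\|_2\le2$. Take $\alpha=\zeta/(4H)$ and $M>4B^2H^2/\zeta^2$. Telescoping $\|\theta^t-\theta^\dagger\|_2^2$ gives

$$\frac1M\sum_{t=1}^Mu_t^{\mathsf T}(\theta^t-\theta^\dagger)\le\frac{B^2}{2\alpha M}+2\alpha<\frac\zeta H.$$

Feasible rounds therefore exist, and their terms average less than $\zeta$. Let $U(s)$ be the average of $Q_{\theta^t}(s,a_t)$ over these rounds, and let $\mu_s$ be the empirical distribution of their actions. The upper bound on $U(s)$ follows from (A.1). In a feasible round, $v_{\theta^t}\ge Lv_{\theta^t}$, which implies $Lv_{\theta^t}\ge v^\star$. This gives the lower bound. $\square$

### A.2 Proof of Theorem 4.4

We use two published results.

- *Isolation* (Valiant and Vazirani, 1986). There is a randomized polynomial-time reduction from SAT to 3-SAT that preserves unsatisfiability and maps satisfiable formulas to uniquely satisfiable ones with inverse-polynomial probability.
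- *List decoding* (Pellikaan and Wu, 2004). Given a word on $\mathbb F_q^m$, all polynomials of degree at most $k$ that agree with it on more than a $\sqrt{2k/q}$ fraction of points can be listed in time $\mathrm{poly}(q^m)$.

Take a uniquely satisfiable formula of length $N$, and set $m=k=\lceil\log_2N\rceil$. Polynomials of degree at most $k$ have $\binom{2k}k\ge N$ coefficients. Encode an assignment by using its bits as the first coefficients and setting the others to zero. Let $z$ encode the solution, and build the MDP of Section 4. Since $\beta$ is constant, $q=O(\log N)$ and $d=N^{O(\log\log N)}$.

The queries can be answered from the formula alone, in time polynomial in $d$ and the query length. At a regular state $(j,a)$, list decode $a$ and test whether each candidate encodes a solution. As $\beta\ge\sqrt{2k/q}$, this determines whether $a$ is close and recovers $z$ if it is. All costs at that state are then known, which implements SIM.

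GREEDY maximizes a function of the form $\sum_if_i(a'(i))$ over $a'\in\mathcal W_j$. At a close regular state, it also compares the result with action $z$. SEP examines the anchors and, for each block, maximizes a function of the form $\sum_if_i(a(i),a'(i))$ over decoys and their actions. For $j=0$, these problems separate over points. For $j=(i,b)$, they separate over the lines through $i$. Each line has $q^k$ admissible polynomials, and hence $q^{2k}\le d^2$ pairs, which can be enumerated.

By Lemmas 4.2 and 4.3, a planner with the stated loss plays a close word among its first $t_0$ actions with probability greater than $\eta$. Decoding these actions solves the formula in time $N^{O(\log\log N)}$. On arbitrary formulas, we apply isolation, stop the simulation at this time bound, and accept only a verified solution. Polynomially many repetitions decide SAT with one-sided error. $\square$

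### A.3 Proof of Theorem 5.1

*Part 1.* Treat each sequence of $k$ actions as one action. Because transitions are deterministic, the resulting MDP has the same $v^\star$. Its discount factor is $\gamma^k\le e^{-1/h}$, so its horizon is at most $2h$. GREEDY can be answered with $2^{k+1}$ calls to SIM. After rescaling the rewards, Theorem 3.1 bounds the loss by $4\epsilon h(1+4\sigma h)+\xi$.

*Part 2.* Each block is a copy of the binary tree of strings $p$ with $|p|\le k-1$, and its root is an anchor. An action appends a bit, except at a leaf, where both actions return to the root. Only leaves have costs. The secret is a leaf $z$.

Take a prime $q\in[H,2H]$ and read strings as coefficient lists of polynomials over $\mathbb F_q$. Blocks are indexed by $0$ and by triples $j=(t,i,b)$ with $1\le t<k$ and $i,b\in\mathbb F_q$. A triple is live if the length-$t$ prefix of $z$ takes the value $b$ at $i$, and dead otherwise. Set $\theta_j=-1$ for dead triples and $\theta_j=0$ for all other indices.

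In block $j\ne0$, all states have features $e_j$. Each leaf costs $g=(1-\gamma^k)/\gamma^{k-1}\le2/h$, except that $z$ is free when $j$ is live. Values in a live block lie in $[-g,0]$. In a dead block, $v^\star(p)=-\gamma^{-|p|}\in[-1-g,-1]$.

The initial state is the root of block $0$. In this block, each leaf other than $z$ costs $G=\sigma+1/h$, and $z$ is free. A nonempty string $p$ has features

$$(1-\sigma)e_0+\frac\sigma q\sum_{i\in\mathbb F_q}e_{(|p|,i,p(i))}.$$

If $p$ is a prefix of $z$, then $v^\star(p)=v_\theta(p)=0$. Otherwise, $v^\star(p)\in[-G,-\gamma^kG]$. Moreover, $p$ agrees with the prefix of $z$ of the same length at fewer than $k$ points, so $v_\theta(p)\in[-\sigma,-\sigma+k/q]$. Both values are within $1/h$ of $-\sigma$. The approximation error is therefore at most $\epsilon=2/h$.

Consider the first $\lfloor h/2\rfloor\ge h/4$ passes through the tree. They take at most $H/2$ steps, so their discount weights are at least $1/2$. In the null MDP, where no leaf is free, the planner queries or visits at most $HT\le2^{k-2}$ leaves in this time. A uniformly random $z$ avoids all of them with probability at least $1/2$, in which case the true run is identical. For some $z$, the loss is at least

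$$\frac12\cdot\frac12\cdot\frac h4\,G=\frac{\epsilon h(1+\sigma h)}{32}.$$

Halving the costs puts them in $[0,1]$ and gives $\epsilon=1/h$. $\square$

### A.4 Proof of Theorem 5.2

Take a 3-CNF formula with $n$ variables, $m$ clauses, and a unique solution $z$. Put $\ell=n+m+1$, and let $H\ge\ell^3$ be a power of $\ell$ to be chosen later. The features are indexed by $(i,b)\in\{1,\dots,n\}\times\{0,1\}$. Set $\theta_{(i,b)}=0$ if $z_i=b$, and $\theta_{(i,b)}=-n$ otherwise.

The *main block* contains the initial state. Its modes cycle through the clauses, and its features are $\frac1n\sum_ie_{(i,y_i)}$. If $y$ satisfies the current clause, the only action advances the mode at no cost. Otherwise, the planner must flip a variable of that clause at cost $1$ as the mode advances.

Let $\Delta$ be the Hamming distance from $y$ to $z$, so that $v_\theta(y,c)=-\Delta$. Every violated clause contains a variable on which $y$ and $z$ differ. Always flipping such a variable costs at most $\Delta$ in total. Conversely, every policy must flip at least once in any $m$ consecutive steps until it reaches $z$, so it makes at least $\Delta$ flips within $nm$ steps. Thus

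$$-\Delta\le v^\star(y,c)\le-\gamma^{nm}\Delta,$$

and the error in the main block is at most $n^2m/H$.

The *anchor block* $(i,b)$ has constant features $e_{(i,b)}$ and repeats rounds of length $\ell$. In the first $n$ steps of a round, the planner overwrites the bits of $y$, with $y_i$ forced to equal $b$. The next $m$ steps check the clauses and record any violation in a flag that is part of the mode. If the flag is set, the last step costs

$$g=n(1-\gamma^\ell)/\gamma^{\ell-1}\le2n\ell/H.$$

The flag is then cleared. The anchor is any state at the start of a round.

If $z_i=b$, every complete round can be passed, and all values lie in $[-g,0]$. Otherwise, every complete round fails. The value at the start of a round is then $-n$, and all values lie in $[-n-g,\,-\gamma^\ell n]\subseteq[-n-g,\,-n+g]$.

We have built, without knowing $z$, a local instance with $N=O(\ell^2)$ and $\epsilon=\ell^3/H$. Suppose the planner fails to reach $z$ within $H/2$ steps with probability at least $1/2$. Its loss is then at least

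$$\frac14\left\lfloor\frac H{2m}\right\rfloor-n\ \ge\ \frac H{16\ell}-\ell .$$

For $H$ a sufficiently large fixed power of $\ell$, this exceeds $N^C\epsilon H^{2-1/C}=N^C\ell^3H^{1-1/C}$. A planner with the stated guarantee therefore finds $z$ in polynomial time with probability at least $1/2$. Isolation, used as in Appendix A.2, gives $\mathrm{NP}=\mathrm{RP}$. $\square$

## B Related Work

**Linear dependence on the horizon.** For hard aggregation, Van Roy (2006) obtains such bounds from invariant-distribution weights, Petrik and Subramanian (2014) from robustness, and Dong *et al.* (2019) from optimistic Q-learning. The bounds of Scherrer and Lesner (2012) and Xie and Jiang (2020) apply to more general approximators, but they involve errors other than that of the optimal value function alone. Our results show that a dependence on such additional errors cannot be avoided efficiently.

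**Quadratic upper bounds.** Besides (1.1), the closest results are those for ALP (de Farias and Van Roy, 2003) and for anchor or core states (Lakshminarayanan *et al.*, 2018; Zanette *et al.*, 2019; Shariff and Szepesvári, 2020). Lemma 3.3 is a version of these arguments that tracks the constant. Reading a randomized action from a state-specific program follows Shariff and Szepesvári (2020), and the iteration is the switching subgradient method of Polyak (1967). Algorithm 1 adds an aggregated correction to a base approximation, as in Bertsekas (2019), and counts monotone updates, as in Strehl *et al.* (2006).

**Lower bounds.** Du *et al.* (2020) and Weisz *et al.* (2021, 2022a, 2022b) prove query lower bounds for unrestricted linear features. Those bounds either grow with the dimension or hold at $\epsilon=0$. By (1.1), neither is possible when anchors are given. From Du *et al.* we take the idea of hiding a search problem in nearly orthogonal features. Graphs of polynomials as nearly disjoint sets go back to Kautz and Singleton (1964), and hidden-leaf trees appear in Kearns *et al.* (2002). The additional tasks here are to hide the anchor values, to make the ALP oracle uninformative, and to lose no constant in doing so.

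Kane *et al.* (2022) prove computational hardness under exact linear realizability. The main block in Appendix A.4 adapts their use of unique 3-SAT, violated clauses, and distance to the solution, which builds on Weisz *et al.* (2022b). In our setting ALP is tractable, so the exactly realizable case is easy and the hardness concerns the amplification of $\epsilon$.
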